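\documentclass[aps,prl,onecolumn,10pt]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Exact and approximate conditional independence in Pauli--Lindblad noise channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Scalable characterization of Pauli noise relies on one of two locality assumptions. Either the errors are conditionally independent according to a sparse graph, so that they follow a Gibbs distribution, or the channel is generated by a sparse Lindbladian. Efficient learning protocols exist under each assumption. We ask whether noise of the second kind has the structure required by protocols of the first kind, exactly or in diamond distance.

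We determine the conditional independence graph of every Pauli--Lindblad channel with full support. For nearest-neighbor noise on a connected device, including all single-qubit errors, it is the complete graph. We then show that for such noise on $n$ qubits, with $ZZ$ crosstalk and rates of order $\lambda$, the best Gibbs channel of a fixed range $r$ has diamond error $\Theta(\min\{1,n\lambda^{\lfloor r/2\rfloor+1}\})$. In particular, a nearest-neighbor Gibbs model improves on the identity channel by only a constant factor. For weak noise, the smallest degree at which a Gibbs model can be accurate is $\Theta((\log n/\log\lambda^{-1})^d)$ on a $d$-dimensional lattice, and a power of $n$ on an expander. The lower bounds allow arbitrary graphs and potentials. They follow from an exact identity for two copies of the error and do not require the noise to be weak.
\end{abstract}

\maketitle

\section{Introduction}

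Randomized compiling reduces the noise of a quantum device to a Pauli channel~\cite{wallman}, that is, to a probability distribution on $4^n$ errors. Two ways of cutting down this number of parameters are in common use. The first takes the distribution to be a Markov random field of bounded degree, or equivalently a Gibbs distribution. Such channels can be learned efficiently when the graph is known~\cite{flammia,harper,harper2}, and Rouz\'e and Stilck Fran\c{c}a showed that the graph itself can be learned from $\cO(\log n)$ samples~\cite{rouze}. The second is the sparse Pauli--Lindblad model~\cite{berg}, in which local faults strike independently at given rates. Thus, the first model is Markovian in space and the second is Markovian in time.

The assumption of~\cite{rouze} is motivated by the expectation that errors on qubits which do not interact become independent once the errors between them are fixed. Pauli--Lindblad noise is the simplest physical setting in which to test this expectation. Is a local Pauli--Lindblad channel a local Gibbs channel? If not, how large must the range and the degree of a Gibbs model be to reproduce it in diamond norm, the figure of merit of~\cite{rouze}?

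In this work, we answer both questions. Theorem~\ref{thm:exact} gives the conditional independence graph of an arbitrary Pauli--Lindblad channel with full support. When all single-qubit rates are positive, the only channels that are local in both senses are tensor products over clusters of bounded size. Theorems~\ref{thm:lower} and~\ref{thm:upper} quantify the mismatch for nearest-neighbor noise with rates of order $\lambda$. The smallest diamond error of a Gibbs model of fixed range $r$ is
\begin{equation}\label{eq:main}
\varepsilon_r=\Theta\big(\min\{1,\;n\lambda^{\lfloor r/2\rfloor+1}\}\big),
\end{equation}
which has the exponent of the failure probability of a code of distance $r+1$. The mechanism can be seen on three qubits in a line. If the middle one has an error, a single fault is the likely cause. That fault may have hit the left or the right neighbor as well, but not both. Conditioning therefore makes the two ends strongly dependent.

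That the two models differ has been noted before: Chen, Zhang, Jiang and Flammia~\cite{chen} distinguish channels whose eigenvalues factorize from the model of~\cite{flammia}. Pauli channels with negative Lindblad rates were recently studied in~\cite{kattemolle,seif}, and the loss of the Gibbs property under stochastic dynamics is a classical subject~\cite{enter}. The closest quantitative results concern the Markov length~\cite{sang}, the decay length of conditional correlations. It remains finite for classical Gibbs states under weak local noise~\cite{zhang}, although quantum dissipation can make it diverge~\cite{negari,newsom}. The first part of Theorem~\ref{thm:upper} is a stability result of this known type. To our knowledge, the classification, the lower bounds and the construction that attains the exponent in Eq.~\eqref{eq:main} are new.

The main difficulty in proving lower bounds is that conditional correlations have no definite sign. The contribution of one path between two qubits could be canceled by the surrounding errors. We rule this out with a duplication argument in the spirit of Ginibre~\cite{ginibre}, which isolates a shortest path exactly, whatever its surroundings. For the upper bounds, we combine van den Berg's exchange of disagreement clusters~\cite{vdberg} with the path counting used in threshold proofs~\cite{dennis}.

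Our results do not affect the correctness of the protocols above. They say how large a Gibbs model must be before any protocol, with any number of samples, can fit it to Pauli--Lindblad noise.

\section{Preliminaries}

We identify the set $\PP_n$ of Pauli strings modulo phases with $\mathbb{F}_2^{2n}$. Products of strings are thus written as sums, and the identity as $0$. The weight of $x$ is $|x|=|\supp x|$, and $x_S$ is the string that agrees with $x$ on $S\subseteq[n]$ and is trivial elsewhere. We set $\chi_R(x)=1$ if $R$ and $x$ commute, and $\chi_R(x)=-1$ otherwise. A distribution $\mu$ on $\PP_n$ defines the channel $\cP_\mu(\rho)=\sum_x\mu(x)\,x\rho x$. Composition of channels corresponds to the convolution $(f*g)(y)=\sum_xf(x)g(x+y)$, and~\cite{magesan}
\begin{equation*}
\|\cP_\mu-\cP_\nu\|_\diamond=2\|\mu-\nu\|_{\TV}.
\end{equation*}

Under a distribution $\nu$, the errors on two qubits $u\neq v$ are independent conditioned on all the others exactly when
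\begin{equation}\label{eq:ci}
\nu(x)\,\nu(x+a+b)=\nu(x+a)\,\nu(x+b)
\end{equation}
for all strings $x$, all $a$ supported on $u$ and all $b$ supported on $v$. For $\nu$ with full support, the \emph{conditional independence graph} $G(\nu)$ joins the pairs for which Eq.~\eqref{eq:ci} fails. By the Hammersley--Clifford theorem~\cite{besag}, $\nu$ is a Gibbs distribution with potentials on the cliques of $G(\nu)$. In particular, the conditional law of the error on $u$ depends only on the errors on its neighborhood $N(u)$ in $G(\nu)$. Conversely, in any Gibbs representation of $\nu$, every edge of $G(\nu)$ lies in the support of some potential. The \emph{degree} of $\nu$ is the maximum degree of $G(\nu)$. We place no bound on the size of the potentials.

A \emph{Pauli--Lindblad channel} is a channel $e^{\mathcal L}$ with
\begin{equation*}
\mathcal L(\rho)=\sum_{e\in\cE}\lambda_e\,(e\rho e-\rho),
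\end{equation*}
where $\cE\subseteq\PP_n\setminus\{0\}$ is a set of \emph{faults} and $\lambda_e>0$. The evolution time is absorbed in the rates. Since the terms commute, each fault occurs independently with probability $q_e=(1-e^{-2\lambda_e})/2\le\lambda_e$. If $\xi\subseteq\cE$ is the set of faults that occur, the error is $\partial\xi\coloneqq\sum_{e\in\xi}e$. From now on $\mu$ denotes its distribution, which has full support exactly when $\cE$ spans $\PP_n$. With $t_e\coloneqq q_e/(1-q_e)=\tanh\lambda_e$ and $t^\xi\coloneqq\prod_{e\in\xi}t_e$, we put
\begin{equation*}
\cZ(x)\coloneqq\sum_{\xi:\,\partial\xi=x}t^\xi,\qquad W(x)\coloneqq\frac{\cZ(x)}{\cZ(0)}=\frac{\mu(x)}{\mu(0)}.
\end{equation*}
By Fourier inversion, $W(x)$ is the mean of $\chi_x(Q)$ under the ferromagnetic weight $\exp\sum_e\lambda_e\chi_e(Q)$. Together with the second Griffiths inequality~\cite{kelly}, this gives
\begin{equation}\label{eq:gks}
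W(x)\le1,\qquad W(x+y)\ge W(x)W(y).
\end{equation}

The following identity is the source of all our lower bounds.

\begin{prop}\label{prop:two}
Let $R\in\PP_n$, let $\pi$ be a distribution supported on strings that commute with $R$, and let $F=\mu*\pi$. Denote by $\mu^R$ the Pauli--Lindblad distribution obtained by deleting the faults that anticommute with $R$ and doubling the rates of the others. Then for all $y$,
\begin{equation*}
\sum_x\chi_R(x)F(x)F(x+y)=\exp\Big(-2\sum_{e:\,\chi_R(e)=-1}\lambda_e\Big)\,(\mu^R*\pi*\pi)(y).
\end{equation*}
\end{prop}

\begin{proof}
The left-hand side is $((\chi_RF)*F)(y)$. Multiplication by $\chi_R$ distributes over convolutions and fixes $\pi$. Moreover, $\mu$ is the convolution of the distributions $\mu_e=(1-q_e)\delta_0+q_e\delta_e$. If $e$ commutes with $R$, then $(\chi_R\mu_e)*\mu_e=\mu_e*\mu_e$ describes the same fault at twice the rate. Otherwise, $(\chi_R\mu_e)*\mu_e=((1-q_e)^2-q_e^2)\,\delta_0=e^{-2\lambda_e}\delta_0$.
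\end{proof}

For the quantitative results, the qubits are the vertices of a connected device graph $\Lambda$ of maximum degree $\Delta$. Distances, diameters and balls $B(u,\ell)$ always refer to $\Lambda$. We call the noise \emph{nearest-neighbor of strength $\lambda$} if, for a fixed constant $\kappa>0$:
\begin{itemize}
\item[(a)] Every fault is supported on a vertex or an edge of $\Lambda$.
\item[(b)] $\cE$ contains all strings of weight one, and the string $ZZ$ on every edge.
\item[(c)] $\kappa\lambda\le\lambda_e\le\lambda\le1$ for all $e\in\cE$.
\end{itemize}
Any of the other eight weight-two faults on an edge may be present. The bound $\lambda\le1$ is a normalization, and any other constant would do. A distribution $\nu$ with full support has \emph{range} at most $r$ if all edges of $G(\nu)$ join qubits at distance at most $r$. Note that $r$ is a distance, not a number of qubits. We define $\varepsilon_r$ as the infimum of $\|\cP_\mu-\cP_\nu\|_\diamond$ over such $\nu$. In the main text, $c,c_0,c_1\in(0,1]$ and $C\ge 1$ denote constants that depend only on $\Delta$ and $\kappa$.

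\section{Determining the conditional independence structure}

We start with the exact question, for which no locality is needed. A \emph{circuit} in a family of vectors over $\mathbb F_2$ is a minimal nonempty subfamily that sums to zero. We use two standard facts about matroids~\cite[Chapter 4]{oxley}. Being equal or lying in a common circuit is an equivalence relation, and the spans of its classes form a direct sum.

Suppose that $\cE$ spans $\PP_n$, and let $\cE_1,\dots,\cE_s$ be its classes, with spans $V_1,\dots,V_s$. Let $\Pi_j$ be the projection onto $V_j$ in the decomposition $\PP_n=\bigoplus_jV_j$, and set
\begin{equation*}
K_j\coloneqq\{u\in[n]:\ \Pi_ja\ne0\text{ for some string $a$ supported on }u\}.
\end{equation*}

\begin{thm}\label{thm:exact}
For a Pauli--Lindblad channel with full support, two qubits are adjacent in $G(\mu)$ if and only if they belong to a common set $K_j$. In particular, the graph does not depend on the values of the positive rates.
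\end{thm}

\begin{proof}
The faults of different classes are independent, so $\mu(x)=\prod_j\mu_j(\Pi_jx)$ for distributions $\mu_j$ on $V_j$. The $j$-th factor depends only on $x_{K_j}$. Hence Eq.~\eqref{eq:ci} holds whenever no $K_j$ contains both $u$ and $v$.

Conversely, let $u,v\in K_j$ be distinct, and pick $a$ on $u$ and $b$ on $v$ with $\Pi_ja\neq0$ and $\Pi_jb\ne0$. Adjoin these two projections to the family $\cE_j$ as new elements. Each lies in a circuit with some elements of $\cE_j$, so by transitivity there is a circuit containing both. Its remaining elements form a possibly empty set $A\subseteq\cE_j$ with $\partial A=\Pi_j(a+b)$. By minimality, $\Pi_ja$ is not in the span of $A$. Therefore, the span of $A\cup\bigcup_{i\ne j}\cE_i$ contains $a+b$ but not $a$. Choose $R$ that commutes with this span and anticommutes with $a$. Then $\mu^R(a+b)>0$, and Proposition~\ref{prop:two} with $\pi=\delta_0$ yields
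\begin{equation*}
\sum_x\chi_R(x)\,\mu(x)\,\mu(x+a+b)>0.
\end{equation*}
If Eq.~\eqref{eq:ci} held, the substitution $x\mapsto x+a$ would change the sign of this sum, which is impossible.
\end{proof}

The sets $K_j$ can overlap, as happens when single-qubit noise is conjugated by a shallow Clifford circuit. Such examples are exceptional within both models.

\begin{cor}\label{cor:exact}
(i) Suppose that $\cE$ contains all strings of weight one. Then $G(\mu)$ is a disjoint union of cliques, one for each connected component of the hypergraph formed by the supports of the faults. Thus $\mu$ has degree at most $D$ if and only if $\cP_\mu$ is a tensor product of channels on at most $D+1$ qubits.

(ii) Let $\nu$ have full support, with $G(\nu)$ connected and not complete. Suppose that $\log\nu$ has a nonzero Fourier coefficient at every nontrivial string supported within an edge of $G(\nu)$, as is the case for almost all potentials on that graph. Then $\cP_\nu$ is not a Pauli--Lindblad channel, even with nonlocal faults.
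\end{cor}

\begin{proof}
(i) The strings $X_u,Y_u,Z_u$ form a circuit, and so does a fault of higher weight together with its single-qubit letters. No circuit meets two components. The classes therefore correspond to the components, and so do the sets $K_j$.

(ii) Suppose that it is. Then $\log\nu(x)=\sum_j\log\mu_j(\Pi_jx)$. Every Fourier mode of this function lies in one of the subspaces $U_j$ of strings commuting with $\bigoplus_{i\neq j}V_i$. These subspaces form a direct sum. Hence, if three nonzero strings $Q,Q',Q+Q'$ all lie in their union, they lie in the same one. It follows that all strings supported within an edge belong to a single $U_j$, and by connectivity $U_j=\PP_n$. There is then only one class, and Theorem~\ref{thm:exact} makes $G(\nu)$ complete.
\end{proof}

\section{Bounding the error of Gibbs approximations}

From here on, we assume conditions (a)--(c). By Corollary~\ref{cor:exact}, $G(\mu)$ is complete, and our next task is to find the cost of omitting its edges. Let $\gamma=(v_0,\dots,v_{2k})$, $k\ge1$, be a shortest path in $\Lambda$ from $u=v_0$ to $v=v_{2k}$. Its \emph{tube} $T$ consists of the path and all neighbors of its vertices in $\Lambda$. We denote by $\mu_\gamma$ the distribution generated by the faults that touch the path. Their number $M$ is at most $(3+9\Delta)(2k+1)$, they are supported in $T$, and $|T|\le(\Delta+1)(2k+1)$.

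\begin{lemma}\label{lem:path}
Let $\pi$ be any distribution on strings supported in $T\setminus\gamma$, and let $F=\mu_\gamma*\pi$. Let $H$ be any distribution on strings supported in $T$ that satisfies Eq.~\eqref{eq:ci} for $u$ and $v$. Then
\begin{equation*}
\|\sqrt F-\sqrt H\|_2^2\ge(c_0\lambda)^k.
\end{equation*}
\end{lemma}

\begin{proof}
Put $a=Z_u$ and $b=Z_v$. For $\{u,v\}\subseteq S\subseteq\gamma$, let $X_S=\sum_{i\in S}X_i$ and
\begin{equation*}
\Phi(S)\coloneqq\sum_x\chi_{X_S}(x)F(x)F(x+a+b).
\end{equation*}
Since $\pi$ acts trivially on the path, Proposition~\ref{prop:two} applies to $\mu_\gamma$ with $R=X_S$.

Assume first that $S$ omits a vertex $v_j$, and let $S'=S\cap\{v_0,\dots,v_{j-1}\}$. As $\gamma$ is a shortest path, no fault touches both $S'$ and $S\setminus S'$. Every fault that commutes with $X_S$ thus commutes with $X_{S'}$, and so does every string in the support of $\pi$. However, $a+b$ anticommutes with $X_{S'}$. We conclude that $\Phi(S)=0$.

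For $S=\gamma$, the $2k$ faults $ZZ$ along the path commute with $X_\gamma$ and sum to $a+b$. At doubled rates, the probability that exactly these faults occur is at least $2^{-M}\tanh(2\kappa\lambda)^{2k}$. Moreover, $(\pi*\pi)(0)=\sum_x\pi(x)^2\ge4^{-|T|}$. Hence
\begin{equation*}
\Phi(\gamma)\ge e^{-2M}\,2^{-M}\,4^{-|T|}\,(\kappa\lambda/2)^{2k}.
\end{equation*}

We now restrict to the rare event $E$ that all $2k-1$ inner vertices of the path carry the letter $Y$ or $Z$. Consider the quadratic form
\begin{equation*}
\mathcal Q(F)\coloneqq\sum_{x\in E}\chi_{X_u+X_v}(x)F(x)F(x+a+b).
\end{equation*}
The indicator of $E$ is $\prod_{0<j<2k}(1-\chi_{X_{v_j}})/2$. Upon expanding this product, only the term $S=\gamma$ survives, so
\begin{equation}\label{eq:Q}
|\mathcal Q(F)|=2^{1-2k}\,\Phi(\gamma)\ge(c_1\lambda)^{2k}.
\end{equation}
On the other hand, $\mathcal Q(H)=0$. Indeed, $x\mapsto x+a$ preserves $E$ and, by Eq.~\eqref{eq:ci}, changes the sign of each term.

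It remains to turn this into a distance. Under $F$, the event $E$ requires at least $k$ of the $M$ faults, so $F(E)\le p\coloneqq2^M\lambda^k$. Let $\eta=\|\sqrt F-\sqrt H\|_2$. If $\eta^2\ge p$ we are done. Otherwise, the triangle inequality gives $H(E)\le4p$, and Cauchy--Schwarz gives $\sum_{x\in E}|F(x)-H(x)|\le3\eta\sqrt p$. Therefore
\begin{equation*}
|\mathcal Q(F)-\mathcal Q(H)|\le\big(F(E)+H(E)\big)\sum_{x\in E}|F(x)-H(x)|\le15\,\eta\,p^{3/2}.
\end{equation*}
With Eq.~\eqref{eq:Q} we obtain $\eta^2\ge c_1^{4k}\,2^{-3M}\lambda^k/225$, and the claim follows from $M=\cO(k)$.
\end{proof}

Because $\pi$ is arbitrary, the lemma survives conditioning on errors outside the tube. This lets us add up the contributions of many paths without assuming any decay of correlations.

\begin{thm}\label{thm:lower}
Let $k\ge1$, and let $\nu$ be a distribution with full support. Assume either that $\nu$ has range at most $2k-1$ and $\diam\Lambda\ge4k$, or that its degree $D$ satisfies $(D+1)(\Delta+1)<\min_u|B(u,2k)|$. Then
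\begin{equation*}
\|\cP_\mu-\cP_\nu\|_\diamond\ge2-2\exp\big(-n(c\lambda)^k\big).
\end{equation*}
\end{thm}

\begin{proof}
We claim that for every $u$ there is a qubit $v\notin N(u)$ at an even distance between $2$ and $2k$. In the first case, take any qubit at distance $2k$. In the second, each vertex of $B(u,2k)$ at odd distance from $u$ is adjacent in $\Lambda$ to one at even distance. The ball thus has at least $|B(u,2k)|/(\Delta+1)>D+1$ vertices at even distance, which proves the claim. Fix a shortest path from $u$ to such a $v$, and call its tube $T_u$.

Let $J=(\Delta+1)^{2k+1}$. Each tube has at most $J$ qubits, each qubit lies in at most $J$ tubes, and in both cases $|N(u)|\le J$. Say that $u$ and $u'$ conflict if $T_{u'}$ meets $T_u\cup N(u)$ or $T_u$ meets $N(u')$. A qubit conflicts with at most $3J^2$ qubits, itself included. We can therefore choose greedily $m\ge n/(3J^2)$ qubits $u_1,\dots,u_m$, no two of which conflict. Let $\gamma_j$ and $T_j$ be their paths and tubes.

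Reveal first the error outside these tubes, and then the errors on $T_1,\dots,T_m$ in order. Consider the law on $T_j$ given what has been revealed before. Under $\mu$, the error is the sum of a string with law $\mu_{\gamma_j}$, supported in $T_j$, and an independent string that is trivial on $\gamma_j$. The revealed letters depend only on the second string. The conditional law is thus of the form $F$ in Lemma~\ref{lem:path}. Under $\nu$, each qubit of $N(u_j)$ is either already revealed or in $T_j$, and the other end of $\gamma_j$ is not among them. The conditional law is thus of the form $H$.

The two conditional laws therefore satisfy $\sum_x\sqrt{F(x)H(x)}\le1-(c_0\lambda)^k/2$, whatever has been revealed. Summing over the tubes in reverse order gives
\begin{equation*}
1-\|\mu-\nu\|_{\TV}\le\sum_x\sqrt{\mu(x)\nu(x)}\le\exp\Big(-\frac{n(c_0\lambda)^k}{6J^2}\Big).
\end{equation*}
This is the claim with $c=c_0/(6(\Delta+1)^6)$.
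\end{proof}

\section{Constructing Gibbs approximations}

We now show that these bounds can be attained. Two faults are linked if their supports overlap, which splits any set of faults into components. We write $\oplus$ for the symmetric difference. If $K$ is a union of components of $\xi\oplus\xi'$, \emph{exchanging} $K$ means replacing $(\xi,\xi')$ by $(\xi\oplus K,\xi'\oplus K)$. This preserves both $t^\xi t^{\xi'}$ and $\xi\oplus\xi'$. It swaps the letters of $\partial\xi$ and $\partial\xi'$ on the qubits touched by $K$, and leaves the other letters unchanged.

A random set of faults $\xi$ is \emph{sparse} if $\Pr(A\subseteq\xi)\le\lambda^{|A|}$ for all $A\subseteq\cE$. The faults of our channel are sparse. They remain so when conditioned on $\partial\xi=0$, because Eq.~\eqref{eq:gks} gives, for every $x$,
\begin{equation}\label{eq:sparse}
\sum_{\xi\supseteq A:\ \partial\xi=x}t^\xi\le\lambda^{|A|}\cZ(x+\partial A)\le\lambda^{|A|}\cZ(0).
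\end{equation}

\begin{lemma}\label{lem:reach}
Let $\xi$ and $\xi'$ be sparse, and possibly dependent. The probability that a component of $\xi\oplus\xi'$ touches both a given qubit $u$ and some qubit at distance at least $\ell\geq 1$ from $u$ is at most $2(18\Delta)^\ell\lambda^{\lceil\ell/2\rceil}$.
\end{lemma}

\begin{proof}
Such a component contains $\ell$ faults of weight two along a self-avoiding path starting at $u$. There are at most $(9\Delta)^\ell$ choices of these faults. One of the sets $\xi,\xi'$ contains $\lceil\ell/2\rceil$ of them, and there are at most $2^\ell$ choices of that subset.
\end{proof}

\begin{thm}\label{thm:upper}
For every $r\ge0$ the following hold.

(i) $\varepsilon_r\le n(C\lambda)^{\lfloor r/4\rfloor+1}$. If $\Lambda$ is a chain, the exponent can be replaced by $\lfloor r/2\rfloor+1$.

(ii) $\varepsilon_r\le C_r\,n\lambda^{\lfloor r/2\rfloor+1}$, where $C_r$ depends only on $r$, $\Delta$ and $\kappa$.
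\end{thm}

\begin{proof}
We prove (i) here and (ii) in the appendix. Let $s=\lfloor r/2\rfloor$. For each qubit $i$, split $\{1,\dots,i-1\}$ into the set $S_i$ of qubits within distance $s$ of $i$ and the rest $S_i'$. The distribution
\begin{equation*}
\nu(x)=\prod_{i=1}^n\mu(x_i\,|\,x_{S_i})
\end{equation*}
has range at most $2s\le r$. Replacing the factors of the chain rule for $\mu$ one at a time shows that $\|\mu-\nu\|_{\TV}\le\sum_i\delta_i$. Here $\delta_i$ is the total variation distance between the laws $\mu(x_i,x_{S_i},x_{S_i'})$ and $\mu(x_i|x_{S_i})\,\mu(x_{S_i},x_{S_i'})$.

To bound $\delta_i$, sample $x_{S_i}$ from $\mu$, and draw two sets of faults $\xi,\xi'$ independently conditioned on this value. Each has the original law and is therefore sparse. With $x=\partial\xi$ and $x'=\partial\xi'$, the triple $(x_i',x_{S_i},x_{S_i'})$ has the second law above. Let $K$ be the component of $\xi\oplus\xi'$ touching $i$, or the empty set if there is none. Exchanging $K$ is an involution that preserves the joint law of the pair, so the restriction of $\partial(\xi\oplus K)$ to $\{1,\dots,i\}$ has the first law. This restriction equals $(x_i',x_{S_i},x_{S_i'})$ unless $K$ touches $S_i'$. Lemma~\ref{lem:reach} with $\ell=s+1$ gives $2\delta_i\le(C\lambda)^{\lfloor s/2\rfloor+1}$, as required. On a chain in its natural order, $\nu$ has range at most $s$, so we may take $s=r$ instead.
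\end{proof}

Putting the two theorems together, we obtain the size of the Gibbs model needed to describe the channel in diamond norm.

\begin{cor}\label{cor:main}
Consider nearest-neighbor noise of strength $\lambda$.

(i) For fixed $r$ and $\diam\Lambda\ge2r+4$, Eq.~\eqref{eq:main} holds with constants depending only on $r$, $\Delta$ and $\kappa$.

(ii) Fix $\epsilon\in(0,2)$ and $\lambda\le\lambda_0(\Delta,\kappa)$, and let $D^*$ be the smallest degree of a distribution $\nu$ with $\|\cP_\mu-\cP_\nu\|_\diamond\le\epsilon$. For all sufficiently large $n$,
\begin{equation*}
D^*=\Theta\Big(\Big(\frac{\log n}{\log(1/\lambda)}\Big)^{d}\Big)
\end{equation*}
on the $d$-dimensional cubic lattice of side $n^{1/d}$, and $D^*=n^{\Theta(1/\log(1/\lambda))}$ on any family of bounded-degree expanders. The implied constants do not depend on $\lambda$ or $\epsilon$.
\end{cor}

\begin{proof}
For (i), apply Theorem~\ref{thm:lower} with $k=\lfloor r/2\rfloor+1$, together with Theorem~\ref{thm:upper}(ii) and $\varepsilon_r\le2$.

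For (ii), choose $\lambda_0$ so that $\log(1/(c\lambda))$ and $\log(1/(C\lambda))$ are within a factor of two of $\log(1/\lambda)$. Set
\begin{equation*}
k=\Big\lfloor\frac{\log n}{2\log(1/(c\lambda))}\Big\rfloor,\qquad r=4\Big\lceil\frac{2\log n}{\log(1/(C\lambda))}\Big\rceil.
\end{equation*}
By Theorem~\ref{thm:lower}, the error is at least $2-2e^{-\sqrt n}$ unless $(D+1)(\Delta+1)\ge\min_u|B(u,2k)|$. By Theorem~\ref{thm:upper}(i), $\varepsilon_r\le1/n$, so $D^*\le\max_u|B(u,r)|$. The result follows because a ball of radius $\ell$ has volume $\Theta(\ell^d)$ on the lattice, and volume between $\min\{n/2,e^{\Omega(\ell)}\}$ and $e^{\cO(\ell)}$ on an expander.
\end{proof}

Since the identity channel is within $\cO(n\lambda)$ of $\cP_\mu$, a Gibbs model on the device graph itself is already wrong at first order. Every two further steps in range gain one power of $\lambda$. At fixed $\lambda$ and growing $n$, the sample complexity bounds of~\cite{rouze}, which are at least exponential in the degree, become superpolynomial for $d\ge2$. This is a cost of the Gibbs description, as the channel itself has only $\cO(n)$ rates. Two points remain open. Our upper bounds are informative only for weak noise, and we do not know whether $C_r$ can be taken singly exponential in $r$ on general graphs. The latter would only change the constants in Corollary~\ref{cor:main}(ii).

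\appendix
\section{Optimal Gibbs approximation at fixed range}

Here we prove Theorem~\ref{thm:upper}(ii). Let $k=\lfloor r/2\rfloor+1$. Since $\varepsilon_r$ is nonincreasing, we may take $r=2k-2$. In this appendix, all constants may depend on $k$, $\Delta$ and $\kappa$, and $C$ may change from line to line. We may assume that $\lambda$ is below a small constant, since otherwise the bound is trivial. We will truncate the potentials of $\mu$, check the truncation on strings of bounded weight, and then pass to the whole system.

Let $m(x)$ be the least number of faults that sum to $x$, so that $m(x)\ge|x|/2$. By (a) and (b), the restriction of a fault to a set of qubits is either trivial or a fault. Hence $m(x_S)\le m(x)$, and the minimum is attained by faults supported inside $\supp x$. In particular, $m$ is additive over the connected components of $\supp x$ in $\Lambda$.

\begin{lemma}\label{lem:weights}
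For $|x|\le C$, we have $W(x)=\Theta(\lambda^{m(x)})$. Moreover, if $a$ and $b$ have weight one and their qubits are at distance greater than $r$, then for all $y$,
\begin{equation}\label{eq:cross}
|W(y+a+b)W(y)-W(y+a)W(y+b)|\le(18\Delta\lambda)^{2k-1}.
\end{equation}
\end{lemma}

\begin{proof}
Toggling a fault $e$ shows that $\cZ(y+e)\ge t_e\cZ(y)$, which gives the lower bound on $W(x)$. For the upper bound, let $\partial\xi=x$, and let $\xi_1$ be the union of the components of $\xi$ that touch $\supp x$. Then $\partial\xi_1=x$, and the other faults sum to zero. Thus $W(x)\le\sum_{\xi_1}\lambda^{|\xi_1|}$, where $|\xi_1|\ge m(x)$. As the degree is bounded, there are at most $C^{j+|x|}$ such sets of size $j$, and the geometric series gives the claim.

For Eq.~\eqref{eq:cross}, consider the pairs $(\xi,\xi')$ with errors $(y+a+b,y)$ and those with errors $(y+b,y+a)$. Exchange the component of $\xi\oplus\xi'$ that touches $\supp a$. This is a weight-preserving bijection between the pairs of the two kinds for which that component misses $\supp b$. In each remaining pair, $\xi\oplus\xi'$ contains $2k-1$ faults along a self-avoiding path starting at $\supp a$. There are at most $(18\Delta)^{2k-1}$ ways to choose these faults and to distribute them between $\xi$ and $\xi'$. By Eq.~\eqref{eq:sparse}, the remaining pairs of either kind have total weight at most $(18\Delta\lambda)^{2k-1}\cZ(0)^2$.
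\end{proof}

By M\"obius inversion,
\begin{equation*}
W(x)=\prod_{S\subseteq\supp x}z(x_S),\qquad\text{where}\quad z(x)\coloneqq\prod_{S\subseteq\supp x}W(x_S)^{(-1)^{|x|-|S|}}.
\end{equation*}
We set $\widetilde W(x)\coloneqq0$ if $\supp x$ contains a connected set of $2k-1$ qubits, and otherwise
\begin{equation*}
\widetilde W(x)\coloneqq\prod_{S\subseteq\supp x,\ \diam S\le r}z(x_S).
\end{equation*}
A connected set of $2k-1$ qubits has diameter at most $r$. Therefore $\widetilde W$ is a product of nonnegative factors on sets of diameter at most $r$. Replacing the zeros by small positive numbers shows that its normalization $\widetilde\nu$ is a limit of distributions of range at most $r$. It is thus enough to prove that $\|\mu-\widetilde\nu\|_{\TV}=\cO(n\lambda^k)$.

\begin{lemma}\label{lem:local}
For all $x$, we have $\widetilde W(x)\le C^{|x|}\lambda^{m(x)}$. For $|x|<2k$, we have $|W(x)-\widetilde W(x)|=\cO(\lambda^k)$.
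\end{lemma}

\begin{proof}
Suppose that $\widetilde W(x)\ne0$. Each connected component $A$ of $\supp x$ then has at most $2k-2$ qubits, and the factors with $S\subseteq A$ multiply to $W(x_A)=\cO(\lambda^{m(x_A)})$. There are $\cO(|x|)$ other factors, and in each of them $S$ is disconnected and of bounded size. For such $S$, additivity gives $\sum_{S'\subseteq S}(-1)^{|S|-|S'|}m(x_{S'})=0$, so $z(x_S)=\Theta(1)$ by Lemma~\ref{lem:weights}. This proves the first claim.

If $m(x)\ge k$, both terms in the second claim are $\cO(\lambda^k)$. Otherwise $|x|\le2k-2$, and $W(x)/\widetilde W(x)$ is the product of the $z(x_S)$ with $\diam S>r$. In each such $S$, pick two qubits at distance greater than $r$, and let $a,b$ be the letters of $x$ on them. Then $z(x_S)$ is a product of boundedly many ratios
\begin{equation*}
\Big(\frac{W(y+a+b)\,W(y)}{W(y+a)\,W(y+b)}\Big)^{\pm1},
\end{equation*}
whose arguments are all restrictions of $x$. The denominator is $\Omega(\lambda^{2m(x)})$, so by Eq.~\eqref{eq:cross} each ratio is $1+\cO(\lambda^{2k-1-2m(x)})$, where the exponent is positive. Hence $|W(x)-\widetilde W(x)|=\cO(\lambda^{2k-1-m(x)})=\cO(\lambda^k)$.
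\end{proof}

To pass to the whole system, join two qubits of $\supp x$ if their distance is at most $4k$, and call the resulting classes $A_1,\dots,A_s$ the \emph{clusters} of $x$. By construction, $\widetilde W(x)=\prod_j\widetilde W(x_{A_j})$. We compare $\mu$ with the normalization $\nu^*$ of the weight
\begin{equation*}
W^*(x)\coloneqq\prod_{j}W(x_{A_j})\,\mathbf 1[\,|A_j|<2k\,],
\end{equation*}
which factorizes in the same way.

\begin{lemma}\label{lem:global}
We have $\|\mu-\nu^*\|_{\TV}=\cO(n\lambda^k)$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:gks}, $\mu(0)W^*\le\mu$ pointwise. It suffices to show that $\mu(0)W^*$ has total mass $1-\cO(n\lambda^k)$.

Draw the faults $\xi$ of the channel, and let $x=\partial\xi$. For each cluster $A_j$, draw an independent set of faults $\xi_j$ conditioned on $\partial\xi_j=0$. Let $L_j$ be the union of the components of $\xi\oplus\xi_j$ that touch $A_j$. Call the outcome \emph{good} if, for each $j$, all qubits touched by $L_j$ are at distance less than $2k$ from $A_j$.

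For a good outcome, the sets $L_j$ touch disjoint sets of qubits, and $\partial L_j=x_{A_j}$. Exchange $L_j$ between $\xi$ and $\xi_j$, for all $j$. This preserves the total weight and turns the errors $(x,0,\dots,0)$ into $(0,x_{A_1},\dots,x_{A_s})$. For fixed $x$, this map is injective. Indeed, the other exchanges do not affect faults at the qubits touched by $L_j$, so the same definition recovers $L_j$ from the image. Comparing weights gives
\begin{equation*}
\cZ(0)\prod_j\cZ(x_{A_j})\ge\cZ(x)\,\cZ(0)^s\,\Pr(\text{good}\,|\,x),
\end{equation*}
that is, $\prod_jW(x_{A_j})\ge W(x)\Pr(\text{good}\,|\,x)$. The mass of $\mu(0)W^*$ is therefore at least the probability that the outcome is good and that all clusters have fewer than $2k$ qubits.

For each qubit $u$, apply Lemma~\ref{lem:reach} with $\ell=2k$ to $\xi$ and the set $\xi_j$ of the cluster containing $u$. If $u\notin\supp x$, use an additional conditioned copy instead. Both sets are sparse, so a union bound shows that the outcome is good except with probability $\cO(n\lambda^k)$. Finally, a cluster with at least $2k$ qubits contains a set of exactly $2k$ qubits that is connected by steps of length at most $4k$. There are $\cO(n)$ such sets. Errors on all qubits of one of them require at least $k$ of the $\cO(1)$ faults touching it, which has probability $\cO(\lambda^k)$.
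\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
Given a nonnegative function $g$ on strings with a single cluster, define
\begin{equation*}
\Xi(g)=\sum_x\prod_jg(x_{A_j}),\qquad\nu_g(x)=\frac{1}{\Xi(g)}\prod_jg(x_{A_j}).
\end{equation*}
Deleting a given cluster is injective and leaves the other clusters unchanged, so $\partial\Xi/\partial g(y)\le\Xi$. For $g\le g'$, we have $\nu_{g'}\ge\nu_g\,\Xi(g)/\Xi(g')$, and hence
\begin{equation*}
\|\nu_g-\nu_{g'}\|_{\TV}\le1-\frac{\Xi(g)}{\Xi(g')}\le\log\frac{\Xi(g')}{\Xi(g)}\le\sum_y\big(g'(y)-g(y)\big).
\end{equation*}
Comparing both $W^*$ and $\widetilde W$ with their minimum on single clusters, we obtain
\begin{equation*}
\|\nu^*-\widetilde\nu\|_{\TV}\le\sum_y|W^*(y)-\widetilde W(y)|,
\end{equation*}
where $y$ runs over the strings with a single cluster. There are at most $nC^j$ such strings of weight $j$. By Lemma~\ref{lem:local}, those with $j<2k$ contribute $\cO(n\lambda^k)$. For the others, $W^*(y)=0$ and $\widetilde W(y)\le C^j\lambda^{j/2}$, so they contribute at most $n\sum_{j\ge2k}(C\sqrt\lambda)^j=\cO(n\lambda^k)$. Together with Lemma~\ref{lem:global}, this gives $\|\mu-\widetilde\nu\|_{\TV}=\cO(n\lambda^k)$.
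\end{proof}

\end{document}
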